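# Extrapolated DeceFL: Linear Convergence of Decentralized Federated Learning without Changing the Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeceFL algorithm of Yuan et al., each client averages its neighbors' models and takes a local gradient step with learning rate $\delta/(t+\Gamma)$. For smooth, strongly convex losses the error after $T$ iterations is $O(1/T)$, and faster methods have been obtained by redesigning the iteration. We show that for real-analytic losses, such as regularized linear and logistic regression, no redesign is needed. Each client outputs a signed average of its own past iterates, with explicit weights fixed in advance. For every fixed $\delta>1/\mu$, the error of this output is $O\big(\exp(-c\sqrt{\delta\mu\gamma T})\big)$, where $\mu$ is the strong convexity constant, $\gamma$ is the spectral gap and $c$ is an absolute constant. Taking $\delta$ proportional to $T$ gives linear convergence to the exact minimizer. For quadratic losses with condition number $\kappa$ we obtain the rate $\exp(-cT\sqrt{\gamma/\kappa})$, whose exponent matches the lower bound for black-box decentralized first-order methods. We also find the exact worst-case constant in the original $O(1/T)$ bound, and prove that under the original assumption alone no output rule improves on the order $1/T$.

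---

Clients that cannot pool their data, and have no trusted server, can still train a common model by exchanging parameters with their neighbors. The simplest protocol for this is decentralized gradient descent [2], which Yuan et al. [1] developed into the federated learning framework DeceFL. It uses one message and one gradient per iteration, and it can be started anywhere.

The main theorem of [1] gives the rate $O(1/T)$ for smooth, strongly convex losses. Other analyses reach the same order. Choi and Kim [3] proved it without convexity of the local losses. Koloskova et al. [4] obtained a better dependence on the condition number, up to logarithms, with a tuned constant learning rate. Michelusi [5] recently studied the budget needed by stagewise schedules. The obstacle is a bias proportional to the learning rate, which appears whenever the clients' data differ [6].

The usual remedy is a different protocol. EXTRA [7] and gradient tracking [8] converge linearly by means of a correction term. Adding momentum and Chebyshev gossip [9] attains the lower bound of Scaman et al. [10]. Increasing the number of gossip rounds between gradient steps gives accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ rounds [11]. Less is known about what can be recovered from the unmodified iteration. The closest result is that of Versini, Mangold and Dieuleveut [12], following work on federated averaging [13]. Under higher-order smoothness, they combine two runs with constant learning rates to cancel the first-order bias. The resulting rate is still polynomial. Extrapolation of centralized methods is studied in [14, 15].

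Here we show that one DeceFL trajectory determines the minimizer to exponential accuracy, and that every client can recover it locally. To our knowledge this is the first result of its kind. It has four features: 1) the messages and updates are those of [1]; 2) for analytic losses, every schedule allowed in [1] yields a rate faster than every power of $T$; 3) a schedule of the same form, tuned to the horizon, yields a linear rate; 4) for quadratic losses, that linear rate is optimal.

## The proposed extrapolation framework

### A. Problem formulation

There are $K\ge2$ clients with losses $F_k:\mathbb R^n\to\mathbb R$. They seek the minimizer $w^*$ of $\frac1K\sum_kF_k$. The mixing matrix $W$ is symmetric, with $W\mathbf 1=\mathbf 1$ and $\lambda=\|W-\frac1K\mathbf 1\mathbf 1^\top\|<1$. We put $\gamma=1-\lambda$ and also write $W$ for $W\otimes I_n$. In stacked form, with $\nabla F(\mathbf w)=(\nabla F_k(w_k))_k$, DeceFL is

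$$\mathbf w(t+1)=W\mathbf w(t)-\frac{\delta}{t+\Gamma}\nabla F(\mathbf w(t)).\tag{1}$$

Throughout we assume

$$\delta>\frac1\mu,\qquad \Gamma\ge1+\frac{2(\delta L+1)}{1+\lambda_{\min}(W)},\tag{2}$$

with $\mu$ and $L$ as in Assumption 1. Discarding initial iterations increases $\Gamma$, so every schedule allowed in [1] satisfies (2) after finitely many steps.

**Assumption 1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

Let $P=\frac1K\mathbf 1\mathbf 1^\top\otimes I_n$ and $Q=I-P$. Let $V$ be the pseudoinverse of $I-W$, and let $\bar w(t)$ be the mean of the clients' models. Define

$$\mathbf w^*=\mathbf 1\otimes w^*,\qquad \mathbf e(t)=\mathbf w(t)-\mathbf w^*,\qquad g=\nabla F(\mathbf w^*),\qquad\omega=\|Vg\|\le\|g\|/\gamma .$$

Optimality of $w^*$ means $Pg=0$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. In particular they do not depend on $K$ or $n$.

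### B. The extrapolated DeceFL algorithm

The clients run (1) for $T$ iterations. Client $k$ then outputs

$$\hat w_k(T)=\sum_j\alpha_j\,w_k(t_j),\qquad \sum_j\alpha_j=1,\qquad 0\le t_j\le T.\tag{3}$$

The times $t_j$ and the real weights $\alpha_j$ are given in Materials and Methods. They are known beforehand, so (3) needs one accumulator per client and no communication.

We first settle what is possible under Assumption 1 alone.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) For all $t\ge0$,*

$$\|\mathbf e(t)\|\le E(t):=\Big(\frac{\Gamma}{t+\Gamma}\Big)^{\delta\mu}\|\mathbf e(0)\|+\Big(1+\sqrt{\frac{2(\delta L+1)}{\delta\mu-1}}\Big)\frac{\delta\omega}{t+\Gamma-1}.$$

*(b) We have*

$$\limsup_{t\to\infty}\ t\sqrt K\,\|\bar w(t)-w^*\|\le\frac{\delta^2(L-\mu)\,\omega}{2\sqrt{(\delta\mu-1)(\delta L-1)}}.$$

*For every $W$ and every value of $\omega$, equality holds for some quadratic losses on $\mathbb R^3$.*

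*(c) Let $\mu<L$, and fix $W,\delta,\Gamma$. There is $c'>0$ such that, for every $T\ge1$, two families of $C^\infty$ losses satisfying Assumption 1 generate the same $\mathbf w(0),\dots,\mathbf w(T)$ and have minimizers at least $c'/T$ apart.*

*Proof:* See Supplementary Information S1. ∎

For $\delta=2/\mu$, the theorem of [1] bounds the error of the mean by a multiple of $\kappa$ times its bound on the disagreement. Part (b) shows that the correct factor has order $\sqrt\kappa$, and gives it exactly. Part (c) shows that a better worst-case order requires a further assumption, whatever the output rule.

**Assumption 2.** For some $R\in(0,\infty]$, each $F_k$ extends holomorphically to $\{z\in\mathbb C^n:\|z-w^*\|<R\}$, with $\|\nabla^2F_k(z)\|\le2L$ there.

By continuity, Assumption 2 holds for some $R>0$ whenever the losses satisfy Assumption 1 and are real-analytic near $w^*$. This covers both examples named in [1], regularized linear and logistic regression. For quadratic losses, $R=\infty$.

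**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, and suppose that*

$$T\ge C_0\max\{\Gamma,\ \delta L/\gamma\},\qquad E(\lfloor T/20\rfloor)\le\frac{R}{C_0\kappa}.\tag{4}$$

*Then the output (3) with the weights (7) satisfies*

$$\|\hat{\mathbf w}(T)-\mathbf w^*\|\le C\,E(\lfloor T/20\rfloor)\,\exp\!\big(-c\sqrt{\delta\mu\gamma T}\big).$$

*The weights depend only on $T,\Gamma,\delta\mu,\gamma$, and $\sum_j|\alpha_j|\le e^{\gamma T}$.*

*Proof:* See Supplementary Information S2 and S3. ∎

Since $E(t)=O(1/t)$, condition (4) holds for all large $T$, from any initial point. Theorem 1 therefore multiplies the $O(1/T)$ bound of [1] by a factor that decays faster than every power of $T$. The exponent does not depend on $R$ or on the heterogeneity $g$. Because the constants are absolute, we may also let $\delta$ grow with $T$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put*

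$$\Theta=1+\frac{\sqrt\kappa\,\|g\|}{\mu R},\qquad D_0=\|\mathbf e(0)\|+\frac{\|g\|}{\sqrt{\mu L}}.$$

*(a) Take $\delta=\gamma T/(C_1L\Theta)$ and $\Gamma=5\delta L/\gamma$, where $C_1$ is a sufficiently large absolute constant. If $T\ge C\kappa\Theta\gamma^{-1}\log(2+\kappa\|\mathbf e(0)\|/R)$, then the weights (7) give*

$$\|\hat{\mathbf w}(T)-\mathbf w^*\|\le CD_0\exp\!\Big(-\frac{c\,\gamma T}{\sqrt{\kappa\Theta}}\Big).\tag{5}$$

*(b) Suppose the losses are quadratic and $T\ge C\kappa/\sqrt\gamma$. Take the $\delta$ and $\Gamma$ that (a) assigns to the horizon $Y=\lfloor T/(4\sqrt\gamma)\rfloor$, and run $T$ iterations. Then the weights (8) give*

$$\|\hat{\mathbf w}(T)-\mathbf w^*\|\le\frac{CD_0}{\gamma}\exp\!\Big(-c\,T\sqrt{\frac\gamma\kappa}\Big).\tag{6}$$

*Proof:* See Supplementary Information S4. ∎

For every spectral gap $\gamma$ and every large $\kappa$, Scaman et al. [10, Theorem 2 and Corollary 2] give a network and quadratic losses on $\ell_2$ for which every black-box procedure needs $\Omega(\sqrt{\kappa/\gamma}\log(1/\varepsilon))$ communication rounds to reach accuracy $\varepsilon$. Their class contains (1) followed by (3). Among dimension-free bounds, the exponent in (6) is therefore optimal up to the constant $c$.

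### C. An illustrative example

Consider the averaging problem used in [1], with $F_k(w)=\frac12(w-w_k(0))^2$. Here $\mu=L=1$ and $g=-\mathbf e(0)$.

*1) DeceFL algorithm:* The proof of Proposition 1 gives $t\,\mathbf e(t)\to\delta V\mathbf e(0)$. Unless all private values agree, the error has order exactly $1/t$. This is so even for $W=P$, the case that represents FedAvg and swarm learning in [1].

*2) Extrapolated DeceFL algorithm:* From the same run, Theorem 1 gives the error $O(\exp(-c\sqrt{\delta\gamma T}))$. With $\delta$ tuned to the horizon, Theorem 2(b) gives $O(\exp(-c\sqrt\gamma\,T))$.

*3) Summary:* The gain has the following source. In the variable $s=\log(t+\Gamma)$, the trajectory is exponentially close to a function that is holomorphic on a large complex domain. Far to the right, the mean of this function over a vertical segment of length $2\pi$ is almost exactly $\mathbf w^*$. The weights in (3) compute that mean from the observed iterates by rational interpolation.

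## Discussions

For analytic losses, the $1/T$ rate of DeceFL comes from reporting the last iterate. A local average of the same iterates removes the bias to all orders. On quadratic problems it also provides the acceleration usually obtained from momentum and Chebyshev gossip. The results have three limitations.

First, methods that change the iteration [7–9] converge linearly without analyticity, and we do not improve their bounds. We match the optimal exponent only for quadratic losses, and only for $T\ge C\kappa/\sqrt\gamma$. Whether $\gamma$ can be replaced by $\sqrt\gamma$ in (5) remains open.

Second, the weights have both signs and may be exponentially large. The theorems assume exact gradients and a fixed $W$. They do not cover stochastic gradients or time-varying networks.

Third, the linear rates require the horizon to be chosen in advance, and the tuning in (5) uses $\Theta$. We have not optimized the absolute constants, and we report no experiments.

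## Materials and Methods

**Weights for Theorems 1 and 2(a).** Let $c_0$ be the small absolute constant fixed in S3. Put $\tau_0=\lfloor T/20\rfloor+\Gamma$ and

$$N=\lfloor c_0\gamma T\rfloor,\qquad S=\sqrt{\frac N{\delta\mu}},\qquad z(s)=s-\tfrac12-\sqrt{s-\tfrac34}.$$

For $0\le j\le N$, let

$$t_j=T-j\Big\lfloor\frac T{2N}\Big\rfloor,\qquad s_j=\log\frac{t_j+\Gamma}{\tau_0},\qquad z_j=z(s_j).$$

The weights are

$$\alpha_j=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}\Lambda_j\big(z(S+\mathrm iy)\big)\,dy,\qquad
\Lambda_j(z)=\prod_{l\ne j}\frac{z-z_l}{z_j-z_l}\ \prod_{l=1}^N\frac{z_j+z_l}{z+z_l}.\tag{7}$$

Lagrange interpolation of $\prod_{l=1}^N(z+z_l)$ gives $\sum_j\Lambda_j\equiv1$. Hence $\sum_j\alpha_j=1$.

**Weights for Theorem 2(b).** Let $\mathsf T_l$ be the Chebyshev polynomials, and let $\mathsf S_t$ be a sum of $t$ independent uniform signs. Compute $t_j$ and $\alpha_j$ from (7) for the horizon $Y$. The weight of $w_k(t)$ is the coefficient of $\xi^t$ in

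$$\sum_j\alpha_j\,p_{t_j}(\xi),\qquad p_t(\xi)=\mathbb E\,\mathsf T_{\min\{|\mathsf S_t|,T\}}(\xi).\tag{8}$$

This polynomial has degree at most $T$ and equals $1$ at $\xi=1$.

## Supplementary Information

Put $m=\delta\mu>1$ and $A=\delta L=m\kappa$. We index time by $\tau=t+\Gamma$ and write $\mathbf e_\tau=\mathbf e(t)$. With $G(v)=\nabla F(\mathbf w^*+v)$, iteration (1) reads

$$\mathbf e_{\tau+1}=\Phi_\tau(\mathbf e_\tau),\qquad\Phi_\tau(v)=Wv-\tfrac\delta\tau G(v).$$

By (2), every symmetric $H$ with $\mu I\preceq H\preceq LI$ satisfies

$$\|W-\tfrac\delta\tau H\|\le1-m/\tau\qquad\text{for real }\tau\ge\Gamma.\tag{9}$$

### S1. Proof of Proposition 1

**(a)** The map $G-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz, and a nonzero vector can be sent to any other vector by a multiple of a reflection. Hence $G(\mathbf e_\tau)=g+H_\tau\mathbf e_\tau$ for a symmetric $H_\tau$ with $\mu I\preceq H_\tau\preceq LI$.

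With these matrices fixed, the recursion is linear. By (9), the contribution of $\mathbf e(0)$ is at most $(\Gamma/\tau)^m\|\mathbf e(0)\|$. It remains to bound the solution of the linear recursion started at zero.

For any solution, put $v_\tau=(\tau-1)\mathbf e_\tau$, $b=-\delta Vg$ and $y_\tau=v_\tau-b$. Then $\|b\|=\delta\omega$ and

$$y_{\tau+1}=By_\tau-Zb,\qquad Z=\frac{\delta H_\tau-W}{\tau-1},\qquad B=W-Z.\tag{10}$$

We have $\frac{m-1}{\tau-1}I\preceq Z\preceq\frac{A+1}{\tau-1}I$, and (2) gives $Z\preceq I\pm B$. Therefore

$$(I-B^2)^{-1}=\tfrac12\big((I-B)^{-1}+(I+B)^{-1}\big)\preceq Z^{-1}.$$

So $-Zb=(I-B^2)^{1/2}u$ with $\|u\|^2\le b^\top Zb$. In an eigenbasis of $B$, apply the Cauchy–Schwarz inequality in the form $(\beta y+\sqrt{1-\beta^2}\,u)^2\le|\beta|y^2+(1+|\beta|)u^2$. This gives

$$\|y_{\tau+1}\|^2\le\Big(1-\frac{m-1}{\tau-1}\Big)\|y_\tau\|^2+\frac{2(A+1)}{\tau-1}\|b\|^2.$$

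For the solution started at zero, $y_\Gamma=-b$. Induction gives $\|y_\tau\|^2\le\frac{2(A+1)}{m-1}\|b\|^2$, which proves (a).

**(b)** Now take the actual trajectory. By (a), $v_\tau$ is bounded. So (10) gives $Qy_{\tau+1}=WQy_\tau+O(1/\tau)$, and hence $Qv_\tau\to b$. The mean $a_\tau=Pv_\tau$ obeys

$$a_{\tau+1}=a_\tau-\frac{P(\delta H_\tau-I)v_\tau}{\tau-1}.\tag{11}$$

Put $p=\frac{A+m}2-1$ and $d=\frac{A-m}2$, so that $\|\delta H_\tau-I-pI\|\le d$. Then

$$\|a_{\tau+1}\|\le\Big(1-\frac p{\tau-1}\Big)\|a_\tau\|+\frac d{\tau-1}\sqrt{\|a_\tau\|^2+\|Qv_\tau\|^2}.$$

The claimed bound is $x=d\|b\|/\sqrt{p^2-d^2}$, which solves $px=d\sqrt{x^2+\|b\|^2}$. Since $p-d=m-1$, we get

$$(\|a_{\tau+1}\|-x)_+\le\Big(1-\frac{m-1}{\tau-1}\Big)(\|a_\tau\|-x)_++o(1/\tau).$$

Thus $\limsup\|a_\tau\|\le x$.

For equality we may assume $\omega>0$. Fix a unit vector $u\in\mathbb R^3$. Let $b_1,\dots,b_K$ be equally spaced on the circle of radius $\delta\omega/\sqrt K$ about $0$ in $u^\perp$. Put $g=-(I-W)b/\delta$ and $v_k^*=xu/\sqrt K+b_k$. Choose reflections $U_k$ with $U_kv_k^*=-\|v_k^*\|u$, and set

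$$F_k(w)=\tfrac12w^\top H_kw+g_k^\top w,\qquad\delta H_k=(p+1)I+dU_k.$$

The eigenvalues of $H_k$ are $\mu$ and $L$, and $(\delta H_k-I)v_k^*=pb_k$ has mean zero over $k$. By (11),

$$\|a_{\tau+1}-Pv^*\|\le\Big(1-\frac{m-1}{\tau-1}\Big)\|a_\tau-Pv^*\|+o(1/\tau).$$

Hence $\|a_\tau\|\to\|Pv^*\|=x$.

**(c)** Take $n=1$ and an eigenvector $g\perp\mathbf 1$ of $W$, with eigenvalue $\lambda'$. Let $F_k(w)=\frac\beta2w^2+g_kw$ and $\mathbf w(0)=x_0g$. Then $w^*=0$ and $\mathbf w(t)=x_tg$, where

$$x_{t+1}=\Big(\lambda'-\frac{\delta\beta}{t+\Gamma}\Big)x_t-\frac\delta{t+\Gamma}.$$

Choose $\beta\in(\mu,L)$ so that the coefficient of $x_t$ never vanishes. Then choose $x_0$ outside a countable set so that no $x_t$ vanishes. By the proof of (b), $tx_t\to-\delta/(1-\lambda')$.

Fix $k$ with $g_k\neq0$. There is $c''>0$ such that $|w_k(t)|\ge r:=c''/T$ for all $T\ge1$ and $t\le T$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)>0$ and $|\chi''|\le\min\{\beta-\mu,L-\beta\}$. Adding $r^2\chi(w/r)$ to $F_k$ preserves Assumption 1 and the iterates up to time $T$. It moves the minimizer by at least $r\chi'(0)/(KL)$. ∎

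### S2. Continuation of the trajectory to complex time

Assume the hypotheses of Theorem 1, and write $E=E(\lfloor T/20\rfloor)$. We construct a holomorphic function that almost solves (1). Exponential accuracy comes from many corrections on slowly shrinking complex domains, an idea from analytic averaging theory [16].

**Parameters.** We first choose a small absolute constant $\epsilon$, and then take $C_0$ large in terms of $\epsilon$. In this section the constants $C$ depend on neither. Put

$$\ell=\Big\lceil\frac1{\epsilon\gamma}\Big\rceil,\quad J=\Big\lfloor\frac{\tau_0}\ell\Big\rfloor,\quad\rho=\frac\ell{12\tau_0},\quad\tau_j=\tau_0+j\ell,\quad u_j=\log\frac{\tau_j}{\tau_0}.$$

Then $u_J<1$, and $6\rho\le u_{j+1}-u_j\le12\rho$ for $0\le j<J$. Since $\tau_0\ge T/20$, the choice of $\ell$ and condition (4) give

$$\frac1{\gamma\ell}\le\epsilon,\qquad\lambda^\ell\le\epsilon,\qquad\frac{A\ell}{\tau_0}=12A\rho\le\epsilon^2,\qquad\frac A{\gamma\tau_0}\le\epsilon^3.\tag{12}$$

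**The nonlinear part.** Let $H=DG(0)$ and $\mathcal N(v)=G(v)-g-Hv$. On the complex ball of radius $R$ we have $\|D\mathcal N\|\le3L$, and $D\mathcal N(0)=0$. The Schwarz lemma gives

$$\|\mathcal N(v)-\mathcal N(v')\|\le\frac{3L}R\max\{\|v\|,\|v'\|\}\,\|v-v'\|.\tag{13}$$

In particular, $\mathcal N$ is $3\epsilon\mu$-Lipschitz on the complex ball $\mathcal B=\{\|v\|\le\epsilon R/\kappa\}$. If $R=\infty$, then $\mathcal N=0$. By Proposition 1(a) and (4), $\mathbf e_\tau\in\mathcal B$ for all $\tau\ge\tau_0$.

**Vector norms.** Let $M=PHP+LQ$. It commutes with $P$ and satisfies $\mu I\preceq M\preceq LI$. Also $H\preceq2(PHP+QHQ)\preceq2M$. Put $\|v\|_M=\|M^{1/2}v\|$ and $[v]=\sqrt L\,\|M^{-1/2}v\|$. Then

$$\|v\|\le[v]\le\sqrt\kappa\|v\|,\quad[Pv]\le[v],\quad[Qv]=\|Qv\|,\quad[Hv]\le2\sqrt L\|v\|_M\le2L\|v\|.\tag{14}$$

**The defect.** For complex $s$, put $\tau(s)=\tau_0e^s$ and $h(s)=\log(1+1/\tau(s))$, so that $\tau(s+h(s))=\tau(s)+1$. Define

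$$\Delta\phi(s)=\tau(s)\big(\phi(s+h(s))-\phi(s)\big),\qquad\mathcal D\phi=\Delta\phi+\tau(I-W)\phi+\delta G(\phi).$$

Equivalently,

$$\phi(s+h(s))=\Phi_{\tau(s)}(\phi(s))+\mathcal D\phi(s)/\tau(s).\tag{15}$$

For $\operatorname{Re}s\ge0$ we have $|h|\le2/|\tau|\le\rho/2$ and $|\tau h-1|\le1/|\tau|$.

**Domains and function norms.** Let $q(x)=x+2x^2$. For $u\ge0$, let

$$\Omega(u)=\{u+x+\mathrm iy:\ x\ge0,\ |y|\le q(x)\}.$$

"Holomorphic on $\Omega(u)$" means holomorphic on a neighborhood of it. Since $q$ is superadditive, $\Omega(u)+\Omega(0)\subset\Omega(u)$. The disc of radius $2\rho$ about $3\rho$ lies in $\Omega(0)$. Hence the disc of radius $2\rho$ about any point of $\Omega(u+3\rho)$ lies in $\Omega(u)$.

A *path in $\Omega(u)$* is a curve $\sigma(x)=s+x+\mathrm i\theta q(x)$, $x\ge0$, with $s\in\Omega(u)$ and $\theta\in[-1,1]$. Such paths stay in $\Omega(u)$, and those starting at the vertex $u$ cover it. For $0\le\nu\le3/2$, define

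$$\|f\|_{u,\nu}^2=\sup_{\text{paths in }\Omega(u)}\ \int_0^\infty e^{2\nu\operatorname{Re}\sigma(x)}\,[f(\sigma(x))]^2\,dx .$$

This quantity decreases in $u$ and increases in $\nu$.

**Lemma 1.** *If $f$ is holomorphic on $\Omega(u)$, then*

$$[f(s)]\le\rho^{-1/2}e^{-\nu\operatorname{Re}s}\|f\|_{u,\nu}\qquad\text{for }s\in\Omega(u+3\rho),\tag{16}$$

$$\|\Delta f\|_{u+3\rho,\nu}\le\frac C\rho\|f\|_{u,\nu},\qquad\|\Delta f-f'\|_{u+3\rho,3/2}\le\frac C\ell\|f'\|_{u,1/2}.\tag{17}$$

*Proof:* The function $[e^{\nu s}f(s)]^2$ is at most its mean over the disc of radius $\rho$ about $s$. This disc is covered by the horizontal paths starting at $s-\rho+\mathrm iy$, $|y|\le\rho$. Integrating over $y$ gives (16).

Let $\bar f(s)$ be the mean of $[f]$ on the circle of radius $\rho$ about $s$. Cauchy's formula gives $[f(s)]\le\bar f(s)$ and

$$[f(s+\xi)-f(s)]\le2|\xi|\bar f(s)/\rho\qquad\text{for }|\xi|\le\rho/2.$$

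Thus $[\Delta f]\le4\bar f/\rho$. Apply the same two bounds to $f'$ in the identity

$$\Delta f-f'=(\tau h-1)f'+\tau\int_0^h\big(f'(s+\xi)-f'(s)\big)\,d\xi .$$

This gives $[\Delta f-f']\le C\ell^{-1}e^{-\operatorname{Re}s}\,\overline{f'}(s)$, where $\overline{f'}$ is the circular mean of $[f']$. A translate of a path in $\Omega(u+3\rho)$ by a number of modulus $\rho$ is a path in $\Omega(u)$. Minkowski's inequality now gives (17). ∎

**Lemma 2.** *There is a holomorphic $\phi:\Omega(u_J)\to\mathcal B$ such that*

$$\|\phi(s)\|\le CEe^{-\operatorname{Re}s/2},\qquad\|\mathcal D\phi(s)\|\le CEe^{-J/2}e^{-\operatorname{Re}s/2},\qquad\|\mathbf e_{\tau_J}-\phi(u_J)\|\le CEe^{-J/2}.$$

*Proof:* Let $X_j=2^{1-j}C_2E$. For $1\le j\le J$ we construct $\phi_j$, holomorphic on $\Omega(u_{j-1})$, such that

- (i) $\|\phi_j(s)\|\le C_3(X_1+\dots+X_j)\,e^{-\operatorname{Re}s/2}$ on $\Omega(u_j-3\rho)$;
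- (ii) $\|\mathcal D\phi_j\|_{u_j-3\rho,\,3/4}\le\sqrt A\,X_j$;
- (iii) $\|\mathbf e_{\tau_j}-\phi_j(u_j)\|\le X_j$.

Here $C_2,C_3\ge1$ are absolute constants. For $C_0$ large, (i) and (4) imply

$$\|\phi_j(s)\|\le(\epsilon R/\kappa)\,e^{-\operatorname{Re}s/2}\qquad\text{on }\Omega(u_j-3\rho).\tag{18}$$

The lemma then follows with $\phi=\phi_J$, using (16) and $\sqrt{A/\rho}\le CJ$.

*Step 1: the first approximation.* We start from the fixed point of the iteration with a constant complex learning rate $\eta$. Let $0<|\eta|\le\gamma/(10L)$ and $\mathcal L=\eta^{-1}(I-W)+H$. Suppose $\mathcal Lv=\xi$, and put $a=Pv$, $b=Qv$. Then

$$Ma=P\xi-PHb,\qquad b=\eta V(\xi-Hv).$$

By (14), the first equation gives $\|a\|_M\le\|P\xi\|/\sqrt\mu+2\sqrt L\|b\|$. Hence $\|Hv\|\le2\sqrt\kappa\|P\xi\|+5L\|b\|$. The second equation then gives $\|b\|\le2|\eta|\|V\xi\|+\sqrt\kappa\|P\xi\|/L$. Therefore

$$\|v\|\le4\|P\xi\|/\mu+6\sqrt\kappa\,|\eta|\,\|V\xi\|.$$

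So $\mathcal L$ is invertible, with $\|\mathcal L^{-1}\|\le5/\mu$ and $\|\mathcal L^{-1}g\|\le6\sqrt\kappa|\eta|\omega$.

Take $\eta=\delta/\tau(s)$ with $\operatorname{Re}s>-2$, which is allowed by (12). The definition of $E$ gives $\sqrt\kappa|\eta|\omega\le Ee^{-\operatorname{Re}s}$. By (13) and (4), the map $v\mapsto-\mathcal L^{-1}(g+\mathcal N(v))$ is a $\frac12$-contraction of $\mathcal B$ into itself. Its fixed point $\phi_1(s)$ is a uniform limit of holomorphic functions of $s$, and $\|\phi_1(s)\|\le12Ee^{-\operatorname{Re}s}$.

By construction $\mathcal D\phi_1=\Delta\phi_1$. Cauchy's estimate gives $[\mathcal D\phi_1(s)]\le C\sqrt\kappa\,Ee^{-\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$. Since $\kappa\le A$ and $\|\mathbf e_{\tau_1}\|\le E$, properties (i)–(iii) hold for $j=1$ when $C_2$ is large.

*Step 2: the correction.* Given $\phi_j$ with $j<J$, write $r=\mathcal D\phi_j$, $X=X_j$ and $u=u_j$. The interior of $\Omega(u-3\rho)$ is simply connected and contains $\Omega(u)$. On it, let $a$ solve the linear differential equation

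$$a'=-P(r+\delta Ha),\qquad a(u)=P(\mathbf e_{\tau_j}-\phi_j(u)).$$

Then $a=Pa$. Define

$$f=r+\delta Ha,\qquad b=-Vf/\tau,\qquad\phi_{j+1}=\phi_j+a+b.$$

Since $a'=-Pf$ and $\tau(I-W)b=-Qf$,

$$\mathcal D\phi_{j+1}=(\Delta a-a')+\Delta b+\delta Hb+\delta\big(\mathcal N(\phi_{j+1})-\mathcal N(\phi_j)\big).\tag{19}$$

*Step 3: size of the correction.* Along a path in $\Omega(u)$ we have $\operatorname{Re}\sigma'=1$ and $|\sigma'|\le2+4x\le Ce^{\operatorname{Re}\sigma/4}$. The number $\langle a,Ha\rangle=\|a\|_M^2$ is real. Also $\|a\|^2\le\delta\|a\|_M^2$ and $|\langle a,r\rangle|\le\|a\|_M[r]/\sqrt L$. Young's inequality gives

$$\begin{aligned}\frac d{dx}\big(e^{\operatorname{Re}\sigma}\|a\|^2\big)&=e^{\operatorname{Re}\sigma}\big(\|a\|^2-2\delta\|a\|_M^2-2\operatorname{Re}\langle a,\sigma'r\rangle\big)\\&\le-\frac\delta2e^{\operatorname{Re}\sigma}\|a\|_M^2+\frac CAe^{3\operatorname{Re}\sigma/2}[r]^2.\end{aligned}$$

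Integrate along the paths from the vertex, using (ii) and (iii). This gives the first bound below. Integrating along an arbitrary path then gives the second:

$$\|a(s)\|\le CXe^{-\operatorname{Re}s/2}\ \text{ on }\Omega(u),\qquad\delta\int_0^\infty e^{\operatorname{Re}\sigma}\|a\|_M^2\,dx\le CX^2.\tag{20}$$

By (14) it follows that

$$\|a'\|_{u,1/2}\le\|f\|_{u,1/2}\le C\sqrt A\,X,\qquad\|b\|_{u,3/2}\le\frac{C\sqrt A\,X}{\gamma\tau_0}.\tag{21}$$

By (16) and (12), on $\Omega(u+3\rho)$ we have

$$\|b(s)\|\le\frac{C\sqrt{A\rho}}{\gamma\ell}\,Xe^{-3\operatorname{Re}s/2}\le C\epsilon Xe^{-\operatorname{Re}s/2}.\tag{22}$$

Since $\Omega(u_{j+1}-3\rho)\subset\Omega(u+3\rho)$, bounds (20) and (22) give (i) for $j+1$ when $C_3$ is large. Hence (18) also holds for $j+1$.

*Step 4: the new defect.* We estimate (19) in the norm $\|\cdot\|_{u_{j+1}-3\rho,\,3/4}$. By (17), (14), (21) and (12), the first three terms contribute at most

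$$C\Big(\frac1\ell+\frac1{\gamma\ell}+\frac A{\gamma\tau_0}\Big)\sqrt A\,X\le C\epsilon\sqrt A\,X.$$

By (13), (14) and (18), the last term satisfies

$$\big[\delta(\mathcal N(\phi_{j+1})-\mathcal N(\phi_j))\big]\le3\epsilon\sqrt{Am}\;e^{-\operatorname{Re}s/2}\,\|a+b\|.$$

By (20), (21) and (12), $\int e^{\operatorname{Re}\sigma}\|a+b\|^2dx\le CX^2/m$ along every path. So this term also contributes at most $C\epsilon\sqrt A\,X$. For small $\epsilon$, property (ii) holds for $j+1$.

*Step 5: distance to the trajectory.* For $\tau=\tau_j,\dots,\tau_{j+1}$, put $y_\tau=\mathbf e_\tau-\phi_j(\log(\tau/\tau_0))$. By (15), (16) and (ii),

$$\|y_{\tau+1}-Wy_\tau\|\le\frac{2A\|y_\tau\|+\sqrt{A/\rho}\,X}{\tau_0}.$$

By (12), $A\ell/\tau_0\le\epsilon^2$ and $\ell\sqrt{A/\rho}/\tau_0\le4\epsilon$. Hence $\|y_\tau\|\le CX$ during these $\ell$ steps. Since $\|W^\ell-P\|\le\epsilon$, summing gives

$$\|y_{\tau_{j+1}}-Py_{\tau_j}\|\le C\epsilon X.$$

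We have $a(u_j)=Py_{\tau_j}$. By the Cauchy–Schwarz inequality and (21),

$$\|a(u_{j+1})-a(u_j)\|\le\sqrt{12\rho}\,\|a'\|_{u,1/2}\le C\epsilon X.$$

Together with (22), these bounds give

$$\|\mathbf e_{\tau_{j+1}}-\phi_{j+1}(u_{j+1})\|=\|y_{\tau_{j+1}}-a(u_{j+1})-b(u_{j+1})\|\le C\epsilon X.$$

For small $\epsilon$ this is (iii) for $j+1$, and the induction is complete. ∎

### S3. Proof of Theorem 1

Fix $\epsilon\le1/30$ small enough for S2, and set $c_0=\epsilon/700$. For $C_0$ large, (4) gives

$$J\ge\epsilon\gamma T/50\ge14N,\qquad S\ge20,\qquad s_j\in[2,4].$$

Let $\phi$ be the function of Lemma 2.

**Lemma 3.** *For $0\le j\le N$ we have $\|\mathbf e(t_j)-\phi(s_j)\|\le CEe^{-J/2}$. Moreover,*

$$\Big\|\frac1{2\pi}\int_0^{2\pi}\phi(S+\mathrm iy)\,dy\Big\|\le CE\big(e^{-mS/2}+e^{-J/2}\big).$$

*Proof:* By (9) and (13), $\Phi_\tau$ is $(1-\frac{3m}{4\tau})$-Lipschitz on $\mathcal B$ for real $\tau\ge\tau_0$. Consider two sequences in $\mathcal B$, indexed by $\tau\in\tau'+\mathbb N$ with $\tau'\ge\tau_0$, that both satisfy

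$$\|v_{\tau+1}-\Phi_\tau(v_\tau)\|\le\beta\,\tau^{-1}(\tau_0/\tau)^{1/2}.$$

Their distance $d_\tau$ obeys

$$d_\tau\le(\tau'/\tau)^{3m/4}d_{\tau'}+8\beta(\tau_0/\tau)^{1/2}.\tag{23}$$

This follows by induction from $1-\frac{3m}{4\tau}\le(\frac\tau{\tau+1})^{3m/4}$ and $8(1-\frac3{4\tau})+\frac2\tau\le8(\frac\tau{\tau+1})^{1/2}$.

By (15) and Lemma 2, $\phi(\log(\tau/\tau_0))$ is such a sequence for any real $\tau'\ge\tau_J$, with $\beta=CEe^{-J/2}$. Comparing it with $\mathbf e_\tau$ from $\tau'=\tau_J$ proves the first claim.

The half-strip $\{\operatorname{Re}s\ge3,\ 0\le\operatorname{Im}s\le2\pi\}$ lies in $\Omega(1)\subset\Omega(u_J)$. The functions $\tau(s)$ and $h(s)$ have period $2\pi\mathrm i$. Hence $\phi(\log(\tau/\tau_0)+2\pi\mathrm i)$ is another such sequence, for any real $\tau'\ge e^3\tau_0$.

Given $x\ge4$, choose $\tau'\in[e^3\tau_0,e^4\tau_0]$ with $\tau_0e^x-\tau'\in\mathbb N$. Then (23) gives

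$$\|\phi(x)-\phi(x+2\pi\mathrm i)\|\le CE\big(e^{-3m(x-4)/4}+e^{-J/2}e^{-x/2}\big).$$

Since $\phi(s)\to0$ as $\operatorname{Re}s\to\infty$, Cauchy's theorem gives

$$\mathrm i\int_0^{2\pi}\phi(S+\mathrm iy)\,dy=\int_S^\infty\big(\phi(x)-\phi(x+2\pi\mathrm i)\big)\,dx.$$

The second claim follows. ∎

The next lemma uses the classical remainder formula for rational interpolation [17].

**Lemma 4.** *Let $s=S+\mathrm iy$ with $0\le y\le2\pi$, and let $z=z(s)$. Then*

$$\sum_j|\Lambda_j(z)|\le e^{6N},\qquad\Big\|\phi(s)-\sum_j\Lambda_j(z)\phi(s_j)\Big\|\le CES\,e^{-N/(27S)}.$$

*Proof:* Since $S\ge20$, we have $\operatorname{Re}z\ge S/2$ and $|z|\le2S$. On $[2,4]$ the function $z(\cdot)$ takes values in $[\frac13,2]$ and has derivative at least $\frac12$. Also

$$|s_j-s_l|\ge\frac{|t_j-t_l|}{T+\Gamma}\ge\frac{|j-l|}{8N}.$$

Thus $|z_j-z_l|\ge|j-l|/(16N)$. Since $|z-z_l|\le|z|\le|z+z_{l'}|$ for all $l,l'$,

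$$\sum_j|\Lambda_j(z)|\le\sum_j\frac{(64N)^N}{j!\,(N-j)!}=\frac{(128N)^N}{N!}\le e^{6N}.$$

Let $\Psi(\xi)=1+\xi+\sqrt\xi$ for $\operatorname{Re}\xi\ge0$. Write $\sqrt\xi=p+\mathrm id$ with $|d|\le p$. Then

$$\operatorname{Re}\Psi(\xi)-1\ge p,\qquad|\operatorname{Im}\Psi(\xi)|=|d|(1+2p)\le q(p).$$

So $\Psi$ maps into $\Omega(1)$. Moreover $\Psi(z)=s$ and $\Psi(z_j)=s_j$. The function $f=\phi\circ\Psi$ is holomorphic in the right half-plane, continuous up to its boundary, and bounded by $CE$. Put

$$B(\xi)=(\xi-z_0)\prod_{l=1}^N\frac{\xi-z_l}{\xi+z_l},\qquad\text{so that}\qquad\Lambda_j(z)=\frac{B(z)}{B'(z_j)(z-z_j)}.$$

The integrand below is $O(|\xi|^{-2})$ at infinity, so the residue theorem gives

$$f(z)-\sum_j\Lambda_j(z)f(z_j)=\frac{B(z)}{2\pi\mathrm i}\int_{+\mathrm i\infty}^{-\mathrm i\infty}\frac{f(\xi)\,d\xi}{B(\xi)(\xi-z)}.$$

On the imaginary axis $|B(\xi)|=|\xi-z_0|$. By the Cauchy–Schwarz inequality, the integral has norm at most $CE/\sqrt{z_0\operatorname{Re}z}\le CE$. Finally,

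$$\Big|\frac{z-z_l}{z+z_l}\Big|^2=1-\frac{4z_l\operatorname{Re}z}{|z+z_l|^2}\le1-\frac2{27S}.$$

Hence $|B(z)|\le2Se^{-N/(27S)}$. ∎

By Lemma 4, $\sum_j|\alpha_j|\le e^{6N}\le e^{\gamma T}$. The weights sum to one and the iterates are real, so

$$\hat{\mathbf w}(T)-\mathbf w^*=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}\sum_j\Lambda_j\big(z(S+\mathrm iy)\big)\,\mathbf e(t_j)\,dy.$$

Lemmas 3 and 4 bound the norm of this vector by

$$CE\big(e^{6N-J/2}+Se^{-N/(27S)}+e^{-mS/2}\big).$$

We have $J/2-6N\ge N\ge\sqrt{mN}$ and $N/S=mS=\sqrt{mN}\ge S$. The bound is therefore at most $CEe^{-c\sqrt{mN}}$. Since $N\ge c_0\gamma T/2$, Theorem 1 follows. ∎

### S4. Proof of Theorem 2

**(a)** Here $m=\gamma T/(C_1\kappa\Theta)$ and $\Gamma=5T/(C_1\Theta)$. Once $C_1$ is fixed, the lower bound on $T$ ensures $m\ge2$ and $e^{-m}\|\mathbf e(0)\|\le R/(2C_0\kappa)$. Condition (2) holds because $1+\lambda_{\min}(W)\ge\gamma$.

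For $C_1$ large, the first condition in (4) holds and $\Gamma/\tau_0\le1/e$. Since $(A+1)/(m-1)\le3\kappa$ and $\tau_0-1\ge T/20$,

$$E(\lfloor T/20\rfloor)\le e^{-m}\|\mathbf e(0)\|+\frac{70\,\|g\|}{C_1\Theta\sqrt{\mu L}}\le CD_0.$$

By the definition of $\Theta$, the term containing $g$ is at most $70R/(C_1\kappa)$. So the second condition in (4) also holds for $C_1$ large. Theorem 1 gives (5), because $\delta\mu\gamma T=\gamma^2T^2/(C_1\kappa\Theta)$.

**(b)** Now $\Theta=1$ and $Y\ge T/(8\sqrt\gamma)$, so part (a) applies with horizon $Y$. Its weights satisfy

$$\Big\|\sum_j\alpha_j\mathbf e(t_j)\Big\|\le CD_0e^{-cT\sqrt{\gamma/\kappa}},\qquad\sum_j|\alpha_j|\le e^{\gamma Y}\le e^{\sqrt\gamma\,T/4}.\tag{24}$$

The times $t_j\le Y$ may exceed $T$. We show that the first $T$ iterations predict these later iterates accurately.

The series $U(\xi)=\sum_{t\ge0}\mathbf e(t)\xi^{-t-1}$ converges and is bounded for $|\xi|\ge3$. Since $G(v)=g+Hv$ and $\frac1{t+\Gamma}=\int_0^1\theta^{t+\Gamma-1}d\theta$, iteration (1) gives

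$$U(\xi)=(\xi I-W)^{-1}\Big(\mathbf e(0)-\delta\int_0^1\theta^{\Gamma-2}\Big(HU(\xi/\theta)+\frac g{\xi/\theta-1}\Big)d\theta\Big).\tag{25}$$

Let $\mathcal U=\{\xi:|\xi-1|+|\xi+1|\ge2\cosh\sqrt\gamma\}$, the closed exterior of an ellipse. It is invariant under $\xi\mapsto\xi/\theta$ for $0<\theta\le1$. By the triangle inequality, its distance from $[-1,1]$ is at least $\cosh\sqrt\gamma-1\ge\gamma/2$.

Thus $\|(\xi I-W)^{-1}\|\le2/\gamma$ on $\mathcal U$. Also $\delta\int_0^1\theta^{\Gamma-2}d\theta=\delta/(\Gamma-1)\le\gamma/(4L)$. So the right side of (25) is a $\frac12$-contraction on the bounded continuous functions on $\mathcal U$ that are holomorphic in its interior. Its fixed point is bounded by $4D_0/\gamma$. The same contraction acts on $\{|\xi|\ge3\}$, so by uniqueness the fixed point extends $U$.

For a polynomial $p(\xi)=\sum_t\beta_t\xi^t$, put

$$\langle p\rangle=\sum_t\beta_t\,\mathbf e(t)=\frac1{2\pi\mathrm i}\oint p(\xi)U(\xi)\,d\xi,$$

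where the integral runs counterclockwise around the ellipse. There $|\mathsf T_l|\le e^{\sqrt\gamma\,l}$, so

$$\|\langle\mathsf T_l\rangle\|\le C\gamma^{-1}D_0\,e^{\sqrt\gamma\,l}.$$

We now use Carne's identity $\xi^t=\mathbb E\,\mathsf T_{|\mathsf S_t|}(\xi)$ [18], which is the binomial expansion of $\cos^t\vartheta$, and truncate it as in [19]. Put $\nu=T/Y\ge4\sqrt\gamma$. For $t\le Y$ we have $\mathbb Ee^{\nu|\mathsf S_t|}\le2e^{\nu^2Y/2}$. Hence

$$\mathbb E\big[e^{\sqrt\gamma|\mathsf S_t|};\ |\mathsf S_t|>T\big]\le2e^{-(\nu-\sqrt\gamma)T+\nu^2Y/2}\le2e^{-\sqrt\gamma\,T}.$$

It follows that

$$\|\mathbf e(t)-\langle p_t\rangle\|\le C\gamma^{-1}D_0\,e^{-\sqrt\gamma\,T}\qquad\text{for }t\le Y.$$

The output defined by (8) has error $\sum_j\alpha_j\langle p_{t_j}\rangle$. By (24), its norm is at most

$$CD_0\,e^{-cT\sqrt{\gamma/\kappa}}+C\gamma^{-1}D_0\,e^{-3\sqrt\gamma\,T/4}.$$

This proves (6). ∎
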